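# Online Newton Methods with Compressed Steps and Bernoulli Aggregation: Logarithmic Regret in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Online Newton Step has regret $O(d\log T)$ on exp-concave losses. It and its faster variants spend $\Omega(d^2)$ operations per round, while gradient descent spends $O(d)$. We show that the quadratic cost is unnecessary. For arbitrary Lipschitz exp-concave losses on a ball, we give a randomized method with expected regret $O(d\log T)$ and total running time $\tilde O(dT+d^{10/3}T^{2/3})$. Its amortized cost is therefore $\tilde O(d)$ once $T\ge d^7$. The method builds on Hessian learning with compression and Bernoulli aggregation, which Islamov et al. (2022) developed to save communication. We introduce an aggregation rule that learns curvature with a probability given by the loss that compression has just caused. For online least squares and logistic regression, a simpler method needs only $O(d)$ expected operations in every round, at every horizon.

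## 1 Introduction

We study online convex optimization. In round $t=1,\dots,T$, a learner picks a point $x_t$ in a convex set $K\subset\mathbb R^d$, and a convex loss $f_t$ is then revealed. The goal is to control the regret

$$
\mathrm{Reg}(u):=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad u\in K.
$$

Many standard losses are *exp-concave*, meaning that $e^{-\alpha f_t}$ is concave for some $\alpha>0$. The square loss and the logistic loss on bounded domains are examples. For such losses, second-order methods reduce the regret from $O(\sqrt T)$ to $O(d\log T)$, but they work with a $d\times d$ matrix in every round. We ask whether the same regret is attainable at essentially the cost of a first-order method.

### 1.1 Related work: from first-order to second-order online learning

Online gradient descent (Zinkevich, 2003) uses $O(d)$ operations and one Euclidean projection per round. The Online Newton Step (ONS) of Hazan et al. (2007) uses $O(d^2)$ operations and one projection in a matrix norm. The least squares forecaster of Vovk (2001) and Azoury and Warmuth (2001) also costs $O(d^2)$ per round. Koren (2013) asked whether the fast rate is compatible with linear time per iteration, already for i.i.d. losses.

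One line of work makes the projections cheaper. Mhammedi and Gatmiry (2023) and Wang et al. (2025) reach total time $\tilde O(d^2T+d^{\omega}\sqrt T)$, where $\omega$ is the matrix multiplication exponent. To our knowledge, these are the best earlier running times for regret $O(d\log T)$.

A second line replaces the matrix by a rank-$k$ sketch (Luo et al., 2016). The cost falls to $O(kd)$ per round, but the regret then depends on the discarded part of the spectrum. Yang et al. (2026) address this spectral error in linear bandits.

Closest to our regression method, Calandriello et al. (2017) sample the updates of the ONS matrix by leverage scores, following Cohen et al. (2016). They still apply the inverse matrix in every round. Jiang et al. (2023) show that, under the OMv conjecture, maintaining a high-accuracy least squares solution takes nearly quadratic time per insertion. Our methods do not maintain such a solution.

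## 2 Motivation and Contributions

ONS has two quadratic costs: updating its matrix, and applying the inverse to a gradient. It is well known that the matrix can be refreshed rarely (Abbasi-Yadkori et al., 2011; Doikov et al., 2023). The second cost is the real obstacle. Freezing the iterate for $d$ rounds makes it linear on average, but an adversary can align the gradients within each block, and the regret bound becomes $d^2\log T$.

Islamov et al. (2022) showed that a distributed Newton method keeps its fast local rates when curvature is learned from compressed updates that are made only if a coin comes up heads. They also allow compressed model updates and compression in a rotated basis. We use these mechanisms to save computation against an adversary. Their analysis relies on converging iterates and Lipschitz Hessians. We have neither, so the proofs are different.

### 2.1 Logarithmic regret in nearly linear time

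Our main method, ONS-BAG, keeps the regret of ONS without any smoothness, rank or distributional assumption (Theorem 4.2). The table shows the bounds on a ball, with the loss parameters held constant.

| Method | Losses | Regret | Total time |
|---|---|---|---|
| Gradient descent | convex | $O(\sqrt T)$ | $O(dT)$ |
| ONS | exp-concave | $O(d\log T)$ | $\tilde O(d^\omega T)$ |
| Mhammedi–Gatmiry; Wang et al. | exp-concave | $O(d\log T)$ | $\tilde O(d^2T+d^\omega\sqrt T)$ |
| **Theorem 4.2** | exp-concave | $O(d\log T)$ | $\tilde O(dT+d^{10/3}T^{2/3})$ |
| **Theorem 5.2** | regression | $O(d\log T)$ | $O(dT+d^2)$ |

### 2.2 A new aggregation scheme

An unbiased compressed step costs nothing in expectation on a linear loss, but it does cost something at a kink. We measure this cost and use it as the probability of a rank-one curvature update (Example 3.5). Every such update doubles a determinant, so the total expected cost is $O(d\log T)$.

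### 2.3 Extension to regression

When the features are shown before the prediction is made, we remove the lower-order term. For least squares we recover the Vovk–Azoury–Warmuth bound up to a constant factor, for every regularization parameter $\lambda\ge d$ (Section 5).

### 2.4 Scope

The guarantees hold in expectation, and $f_t$ may not depend on the random choices of round $t$. ONS-BAG evaluates two subgradients per round. Up to logarithms, it is faster than $d^2T$ for $T\gg d^4$ and nearly linear for $T\ge d^7$. Nearly linear time for general losses at shorter horizons remains open. Both methods use $\tilde O(d^2)$ memory, and we count operations on real numbers.

## 3 Compression and Aggregation Mechanisms for Newton Steps

For $H\succ0$, write $\|v\|_H^2=v^\top Hv$. Let $\Pi$ be the Euclidean projection onto $K$, and let $\Pi^H$ be the *generalized projection* in the norm $\|\cdot\|_H$. Logarithms are natural.

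Our first mechanism is the rotation compression of Islamov et al. (2022), applied to a step instead of a matrix.

**Example 3.1 (Rotated Rand-1).** Let $C$ have columns $c_1,\dots,c_d$ and satisfy $CC^\top=H^{-1}$. Draw $J$ uniformly from $[d]$ and set
$$
\mathcal C_H(g):=d\,\langle c_J,g\rangle\,c_J .
$$
Given $C$, this takes $O(d)$ operations.

**Lemma 3.2.** We have $\mathbb E\,\mathcal C_H(g)=H^{-1}g$ and $\|\mathcal C_H(g)\|_H\le d\|g\|_{H^{-1}}$.

All curvature enters our methods through one proximal update.

**Definition 3.3 (Absorption).** Let $Q\ge0$ be a convex quadratic. The pair $(z,H)$ *absorbs* $Q$ by moving to
$$
z^+=\arg\min_{v\in K}\Big\{\tfrac12\|v-z\|_H^2+Q(v)\Big\},\qquad H^+=H+\nabla^2Q .
$$
Computing $z^+$ takes one linear solve and one generalized projection.

**Lemma 3.4.** For all $u\in K$, we have $\frac12\|z^+-u\|_{H^+}^2\le\frac12\|z-u\|_H^2+Q(u)$.

**Example 3.5 (Bernoulli aggregation of kinks [NEW]).** Given a point $m$, a vector $\Delta$ and a probability $q$, draw $\xi\sim\mathrm{Bernoulli}(q)$. If $\xi=1$, absorb
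$$
Q(v)=\frac{\langle\Delta,v-m\rangle^2}{2\|\Delta\|^2_{H^{-1}}}.
$$

Here $\Delta$ will be a difference of two subgradients, so the change in $H$ is the space dilation of Shor's $r$-algorithm (Shor, 1985). The new parts are the choice of $q$ and the following way of paying for $Q$.

**Lemma 3.6.** Each absorption in Example 3.5 doubles $\det H$. If $q\le2\rho\|\Delta\|_{H^{-1}}$, then for all $P>0$ and all $u$,
$$
\mathbb E\big[\xi\min\{P,Q(u)\}\big]\le\rho\sqrt{2P}\,|\langle\Delta,u-m\rangle| .
$$

We also use two standard sketches, stated for $T\ge d$.

**(S1)** (Johnson and Lindenstrauss, 1984.) A suitably scaled Gaussian matrix $R$ with $O(\log T)$ rows satisfies $\|v\|\le\|Rv\|\le2\|v\|$ for any fixed $v$, with probability at least $1-T^{-3}$.

**(S2)** (Cohen, 2016.) There is a random matrix $\Omega$ with $O(d\log T)$ rows and independent columns, each with $O(\log T)$ nonzero entries, that has the following property. For any fixed $A$ with $d+2$ columns, with probability at least $1-T^{-2}$,
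$$
\tfrac12\|Aw\|^2\le\|\Omega Aw\|^2\le\|Aw\|^2\quad\text{for all }w.
$$
The product $\Omega A$ can be maintained in $O(d\log T)$ operations per row of $A$.

## 4 ONS-BAG: The Online Newton Step with Bernoulli Aggregation

**Assumption 4.1.** The set $K$ is closed and convex, with diameter at most $1$. Each $f_t$ has a subgradient selection with $\|\nabla f_t\|\le1$. For some known $\gamma\in(0,\frac1{16}]$ and all $x,u\in K$,
$$
f_t(x)-f_t(u)\le\langle\nabla f_t(x),x-u\rangle-\gamma\langle\nabla f_t(x),x-u\rangle^2 .
$$
The loss $f_t$ may depend on $x_1,\dots,x_{t-1}$.

The two bounds of $1$ are a normalization. Under it, $\alpha$-exp-concave losses satisfy the inequality with $\gamma=\frac14\min\{\alpha,\frac14\}$ (Hazan et al., 2007, Lemma 3).

We use the parameters
$$
\eta=\frac\gamma8,\quad V=\frac{2d\log(1+T)}\eta,\quad \tau=\frac{(d^4TV)^{-1/6}}{16},\quad \rho=2d\tau,\quad P=4\tau\sqrt{TV}.
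$$
Regret never exceeds $T$, so we may assume $T\ge V$. Then
$$
\rho\le\tfrac18,\qquad \rho\sqrt{2P}\le\tfrac18,\qquad 3/\eta\le V. \tag{1}
$$

### 4.1 General technique for learning the curvature

Time is divided into *epochs*, during which the matrices are fixed. Epochs are divided into *blocks*, and an exact Newton step is taken only at the end of a block.

The method runs two learners, $j\in\{0,1\}$. Each has an anchor $z^j$, a matrix $H^j$ and a gradient accumulator $G^j$. Learner 0 stays at its anchor throughout a block. Learner 1 adds a freshly compressed copy of its pending Newton step in every round, and it also learns from kinks.

**Algorithm 1 (ONS-BAG).** Start with $z^0=z^1\in K$, $H^0=H^1=I$, $G^0=G^1=0$, $\theta=\frac12$ and $S=S'=0$. In round $t$:

1. Draw independent copies $o,o'$ of $-\mathcal C_{H^1}(G^1)$. Set $m=(1-\theta)z^0+\theta z^1$ and $y=m+\theta o$. **Play** $x=\Pi(y)$.
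2. Let $\nu=(y-x)/\|y-x\|$, with $\nu=0$ if $y=x$. Compute
$$g=\nabla f_t(m),\qquad \tilde g=\nabla f_t(x)+\nu,\qquad \bar g=\tfrac12(g+\tilde g),\qquad \Delta=\tilde g-g.$$
3. For $j=0,1$, set $r^j=\langle\bar g,z^j-m\rangle$ and $h^j=(1+2\eta r^j)\bar g$, and add $h^j$ to $G^j$.
4. Set $\psi=\langle\tilde g,o\rangle$ and update $\theta\leftarrow\theta\big(1-\frac\eta4(r^1+(1-\theta)\psi)\big)$.
5. Set $\kappa=|\langle\Delta,o\rangle|+|\langle\Delta,o'\rangle|$ and draw $\xi\sim\mathrm{Bernoulli}\big((\kappa-1/T)_+\big)$.
6. Use (S1) to compute an estimate $\hat\sigma$ of $\sigma=\|\bar g\|_{(H^0)^{-1}}$. Add $\hat\sigma$ to $S$ and $\hat\sigma^2$ to $S'$. Append the row $(\bar g,\langle\bar g,z^0\rangle,\langle\bar g,z^1\rangle)$ to the epoch's matrix $A$, which is stored as $\tilde A=\Omega A$.
7. The epoch ends if $S'>1$, $\xi=1$ or $t=T$. The block ends if $S>\tau$ or the epoch ends.
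8. **If the block ends,** set $z^j\leftarrow\Pi^{H^j}\big(z^j-(H^j)^{-1}G^j\big)$ for both $j$. Reset $G^0,G^1,S$.
9. **If the epoch ends,** first let $(z^1,H^1)$ absorb the quadratic of Example 3.5 if $\xi=1$. Then let each $(z^j,H^j)$ absorb $Q^j(v)=\eta\|\tilde A(v,-e_j)\|^2$, where $e_0=(1,0)$ and $e_1=(0,1)$. Refactor both matrices and reset $A$ and $S'$.

A fresh $\Omega$ is drawn for each epoch. A fresh $R$ is drawn for each block and multiplied once by $C^\top$, where $CC^\top=(H^0)^{-1}$. Then $\hat\sigma=\|RC^\top\bar g\|$ costs $O(d\log T)$.

A subscript $t$ denotes the value used in round $t$. In particular, $z_t^j$, $H_t^j$, $G_t^j$ and $\theta_t$ are the values at the start of the round. We write $Q_t$ for the kink quadratic of round $t$.

### 4.2 The roles of the two learners

A kink also helps the learner. Two tangent planes bound $f_t$ from below better than one does, and the gain against $u$ is proportional to $|\langle\Delta_t,m_t-u\rangle|$.

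This gain grows linearly, so it cannot pay for the quadratic $Q_t(u)$ when $u$ is far away. Learner 0 solves this problem. Its regret bound $O(V)+P$ is poor, but competing with it caps the damage from $Q_t(u)$ at $P$. By Lemma 3.6, the linear gain does pay for the capped quadratic.

We combine the learners with the Prod update (Cesa-Bianchi et al., 2007) on surrogate losses of the kind used in MetaGrad (van Erven and Koolen, 2016). The vector $\nu$ comes from the constraint reduction of Cutkosky and Orabona (2018).

### 4.3 Regret and running time theory

To guard against a failed sketch, the method stops updating and repeats its last point in two cases: if $\|o\|$ or $\|o'\|$ exceeds $\frac18$, or if a count in Lemma 4.4(d) is exceeded.

**Theorem 4.2.** *Let Assumption 4.1 hold. For every $u\in K$, ONS-BAG satisfies*
$$
\mathbb E\,\mathrm{Reg}(u)\le\frac{160\,d\log(1+T)}{\gamma}.
$$
*It uses two subgradients and one Euclidean projection per round. In total it uses $\tilde O(d^{4/3}(T/\gamma)^{2/3})$ generalized projections and*
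$$
O(dT\log T)+\tilde O\big(d^{10/3}(T/\gamma)^{2/3}\big)
$$
*further operations.*

When the losses are fixed in advance, $u$ can be the best point in hindsight.

On a ball, a generalized projection costs $O(d^2)$ operations and one scalar root-finding, once the matrix has been diagonalized. Only $O(1)$ diagonalizations are needed per epoch. As is customary for ONS, we treat these numerical routines as exact and absorb their logarithmic cost in $\tilde O$. The last display then covers the projections too.

For i.i.d. losses and constant $\gamma$, averaging the iterates gives expected excess risk $\varepsilon$ from $\tilde O(d/\varepsilon)$ samples in time $\tilde O(d^2/\varepsilon+d^4\varepsilon^{-2/3})$. For $\varepsilon\le d^{-6}$, this is the linear cost per iteration that Koren (2013) asked for, amortized and up to logarithms.

The proof rests on three lemmas. Fix $u\in K$ and define
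$$
s_t(v)=\langle\bar g_t,v-m_t\rangle+\eta\langle\bar g_t,v-m_t\rangle^2,\qquad b_t=|\langle\Delta_t,m_t-u\rangle| .
$$

**Lemma 4.3 (One round).** $f_t(x_t)-f_t(u)\le\theta_t\psi_t-s_t(u)-b_t/8$.

The next two lemmas concern the *corrected run*. In this run there is no safeguard, and any sketch that violates its guarantee is replaced by the exact quantity, $\sigma_t$ or $A$. Write $\bar o_t=-(H^1_t)^{-1}G^1_t$ for the conditional mean of $o_t$ and $o_t'$.

**Lemma 4.4 (Counting).** In the corrected run:

- (a) The vectors $o_t,o_t',\bar o_t$ have $H_t^1$-norm and Euclidean norm at most $\rho$.
- (b) $\sum_t\sigma_t^2\le V$.
- (c) $\sum_t\xi_t\le V-1$ and $\mathbb E\sum_t\kappa_t\le V$.
- (d) There are at most $5V$ epochs and at most $37(dTV)^{2/3}$ blocks.

**Lemma 4.5 (Two learners).** For $j\in\{0,1\}$, let
$$
B_j=\sum_t\Big(s_t(z_t^j)-s_t(u)-\tfrac\eta2(r_t^j)^2+j\psi_t\Big).
$$
In the corrected run:

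- (a) $\mathrm{Reg}(u)\le\min\{B_0,B_1\}+\frac\eta2\sum_t\psi_t^2+\frac3\eta-\frac18\sum_tb_t$.
- (b) $B_0\le5V+P$.
- (c) $B_1\le3V+X+\sum_t\xi_tQ_t(u)$, where $X\ge0$ and $\mathbb EX\le2V$. Moreover, $\mathbb E\sum_t\psi_t^2\le V$.

## 5 Extension to Regression at Every Horizon (ONS-BAG-R)

In online regression the learner sees a feature vector $a_t$, predicts a number $\hat y_t$, and pays $\ell_t(\hat y_t)$. The regret against $u\in\mathbb R^d$ is $\sum_t\big(\ell_t(\hat y_t)-\ell_t(\langle a_t,u\rangle)\big)$.

**Assumption 5.1.** The pairs $(a_t,\ell_t)$ are fixed in advance, and $\|a_t\|\le1$. On a known compact interval $\mathcal Y$, each $\ell_t$ is $\mu$-strongly convex, $\beta$-smooth and $L$-Lipschitz. Each $\ell_t'$ vanishes somewhere in $\mathcal Y$.

There are no kinks here, so one learner suffices. It takes a compressed step in every round. A single coin decides when to learn curvature and when to remove the accumulated compression error. We take $K=\mathbb R^d$ and pad with zeros so that $d$ is a power of two.

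**Algorithm 2 (ONS-BAG-R).** Choose $\lambda\ge\beta d$. Start with $x=z=G=0$, $H=\lambda I$ and $C=\lambda^{-1/2}DW$. Here $D$ is a diagonal matrix of random signs and $W$ is the orthogonal Hadamard matrix, as in Ailon and Chazelle (2009). In round $t$:

1. Predict the point $\hat y_t\in\mathcal Y$ nearest to $\langle a_t,x\rangle$, and set $r_t=\ell_t'(\hat y_t)$.
2. Set $x\leftarrow x-r_t\,\mathcal C_H(a_t)$ and $G\leftarrow G+r_ta_t$.
3. Draw a new uniform index $J'$ and then $\xi_t\sim\mathrm{Bernoulli}(\beta d\langle c_{J'},a_t\rangle^2)$.
4. If $\xi_t=1$, compute $\chi_t=\|a_t\|^2_{H^{-1}}$ and do the following.
   - Set $z\leftarrow z-H^{-1}G$.
   - Set $C\leftarrow(I-\vartheta H^{-1}a_ta_t^\top/\chi_t)\,C$, where $\vartheta=1-(1+\mu/\beta)^{-1/2}$.
   - Let $(z,H)$ absorb $v\mapsto\frac{\mu}{2\beta\chi_t}(\langle a_t,v\rangle-\hat y_t)^2$.
   - Set $x\leftarrow z$ and $G\leftarrow0$.

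**Theorem 5.2.** *Let Assumption 5.1 hold. After an $O(d^2)$ initialization, ONS-BAG-R uses $O(d)$ expected operations in each round. For every $T$ and every $u$ such that all $\langle a_t,u\rangle$ lie in $\mathcal Y$,*
$$
\mathbb E\,\mathrm{Reg}(u)\le\frac\lambda2\|u\|^2+\frac{13L^2}{\mu}\,d\log\Big(1+\frac{\mu T}{\lambda d}\Big).
$$
*If the losses are $\mu$-strongly convex on all of $\mathbb R$, the bound holds for every $u$.*

For the square loss $\frac12(\hat y-y_t)^2$ with $|y_t|\le Y$, take $\mathcal Y=[-Y,Y]$. The bound becomes $\frac\lambda2\|u\|^2+52Y^2d\log(1+T/(\lambda d))$ for all $u$. This is the Vovk–Azoury–Warmuth bound up to the constant.

For the logistic loss and $\|u\|\le B$, add $\frac12\mathrm{dist}(\cdot,[-B,B])^2$ to the loss and take $\mathcal Y=[-B-1,B+1]$. This can only raise the learner's loss, and it leaves the comparator's loss unchanged. The regret is $O(e^Bd\log T)$, as for ONS.

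# Appendix

## A Deferred Proofs from Section 3

### A.1 Proof of Lemma 3.2

The mean is $\sum_jc_jc_j^\top g=H^{-1}g$. Since $C^\top HC=I$, each column has $\|c_j\|_H=1$. Hence $\|\mathcal C_H(g)\|_H=d|\langle c_J,g\rangle|\le d\|g\|_{H^{-1}}$. ∎

### A.2 Proof of Lemma 3.4

The objective $\varphi$ in Definition 3.3 is a nonnegative quadratic with Hessian $H^+$. Thus
$$
\varphi(u)=\varphi(z^+)+\langle\nabla\varphi(z^+),u-z^+\rangle+\tfrac12\|u-z^+\|^2_{H^+}.
$$
The first term on the right is nonnegative. So is the second, by optimality of $z^+$ over $K$. ∎

### A.3 Proof of Lemma 3.6

The first claim follows from $\det(H+w\Delta\Delta^\top)=(1+w\|\Delta\|^2_{H^{-1}})\det H$. For the second, $\Delta=0$ forces $q=0$. Otherwise,
$$
q\min\{P,Q(u)\}\le q\sqrt{PQ(u)}\le2\rho\|\Delta\|_{H^{-1}}\sqrt{\frac P2}\,\frac{|\langle\Delta,u-m\rangle|}{\|\Delta\|_{H^{-1}}}.\qquad∎
$$

## B Deferred Proofs from Section 4 (ONS-BAG)

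We use the following bounds throughout: $\|\tilde g_t\|\le2$, $\|\bar g_t\|\le\frac32$, $\|\Delta_t\|\le3$, $|r_t^j|\le\frac32$ and $|1+2\eta r_t^j|\le2$. The quadratics $Q^0$ and $Q^1$ have the same Hessian, so $H_t^1\succeq H_t^0\succeq I$. In particular,
$$
\|h_t^j\|_{(H_t^j)^{-1}}\le2\sigma_t. \tag{2}
$$

### B.1 Proof of Lemma 4.3

Drop the index $t$. For $v\in K$, the projection property gives $\langle\nu,y-v\rangle\ge\|y-x\|\ge\langle\nabla f(x),x-y\rangle$. Therefore
$$
f(x)-f(v)\le\langle\nabla f(x),x-v\rangle\le\langle\tilde g,y-v\rangle=\theta\psi+\langle\tilde g,m-v\rangle. \tag{3}
$$
Put $a=\langle\bar g,m-u\rangle$, $c=\langle\Delta,m-u\rangle$ and $E=f(x)-f(u)-\theta\psi$.

Taking $v=u$ in (3) gives
$$
E\le a+c/2 .
$$
Taking $v=m\in K$ in (3) and applying Assumption 4.1 at $m$ gives
$$
E\le a-c/2-\gamma(a-c/2)^2 .
$$
The smaller of these two bounds is at most $a-|c|/2$, and their average is $a-\frac\gamma2(a-c/2)^2$. Average these two consequences and use $(a-c/2)^2\ge a^2/2-c^2/4$. Since $|c|\le3$,
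$$
E\le a-\frac\gamma8a^2-\frac{|c|}4+\frac{\gamma c^2}{16}\le a-\eta a^2-\frac{|c|}8 .
$$
Finally, $a-\eta a^2=-s(u)$ and $|c|=b$. ∎

### B.2 Proof of Lemma 4.4

**(a)** At the start of a round, $S\le\tau$. The earlier values of $\sigma$ in the current block therefore sum to at most $\tau$. By (2), $\|G_t^1\|_{(H_t^1)^{-1}}\le2\tau$. Now apply Lemma 3.2 and $H^1_t\succeq I$.

It follows that $|\psi_t|\le\frac14$, $|\langle\Delta_t,o_t\rangle|\le\frac38$ and $\kappa_t\le\frac34$. In particular, the coin in step 5 is well defined.

**(b)** Fix an epoch. Let $H$ be its matrix $H^0$, and let $\Gamma=\sum\bar g_t\bar g_t^\top$ over its rounds. Before the last round $S'\le1$, so
$$
\operatorname{tr}(H^{-1}\Gamma)=\sum\sigma_t^2\le1+\tfrac94\le4.
$$
By (S2), the increment $U=\nabla^2Q^0$ satisfies $\eta\Gamma\preceq U\preceq2\eta\Gamma\preceq H$. Since $\log(1+x)\ge x/2$ on $[0,1]$,
$$
\log\frac{\det(H+U)}{\det H}\ge\tfrac12\operatorname{tr}(H^{-1}U)\ge\frac\eta2\sum\sigma_t^2 .
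$$
The final $H^0$ is at most $(1+T)I$. Summing over the epochs proves (b).

**(c)** If $\xi_t=1$, then
$$
1/T<\kappa_t\le2\rho\|\Delta_t\|_{(H_t^1)^{-1}}\le\tfrac14\|\Delta_t\|_{(H_t^1)^{-1}}.
$$
Hence $\|\nabla^2Q_t\|\le T^2$, and the final $H^1$ is at most $(1+T+T^3)I\preceq(1+T)^3I$. Each such round doubles $\det H^1$, so
$$
\sum_t\xi_t\le3d\log_2(1+T)\le V-1.
$$
The conditional mean of $\xi_t$ is at least $\kappa_t-1/T$, which gives the second claim.

**(d)** An epoch that ends with $S'>1$ has $\sum\sigma_t^2>\frac14$. By (b) and (c), there are at most $4V+(V-1)+1$ epochs.

A block that ends with $S>\tau$ has $\sum\sigma_t>\tau/2$. By (b), $\sum_t\sigma_t\le\sqrt{TV}$. So there are at most $2\sqrt{TV}/\tau=32(dTV)^{2/3}$ such blocks. Every other block ends an epoch, and $V\le(dTV)^{2/3}$. ∎

### B.3 Proof of Lemma 4.5

**(a)** Put $\pi_t^1=\theta_t$, $\pi_t^0=1-\theta_t$ and $v_t^j=r_t^j+(j-\theta_t)\psi_t$. The definition of $m_t$ gives $\sum_j\pi_t^jv_t^j=0$. Step 4 is therefore the update
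$$
\pi_{t+1}^j=\pi_t^j\big(1-\tfrac\eta4v_t^j\big),\qquad j=0,1 .
$$
By induction, $|v_t^j|\le2$ and both weights stay in $(0,1)$. Hence $\sum_t\log(1-\frac\eta4v_t^j)\le\log2$. Since $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$,
$$
-\sum_tv_t^j\le\frac\eta4\sum_t(v_t^j)^2+\frac3\eta .
$$
Now use $(v_t^j)^2\le2(r_t^j)^2+2\psi_t^2$ and $s_t(z_t^j)=r_t^j+\eta(r_t^j)^2$. This gives
$$
\sum_t\theta_t\psi_t\le\sum_t\Big(s_t(z_t^j)-\tfrac\eta2(r_t^j)^2+j\psi_t+\tfrac\eta2\psi_t^2\Big)+\frac3\eta .
$$
Combining this with Lemma 4.3 proves (a).

**A bound for both learners.** Since $h_t^j=\nabla s_t(z_t^j)$,
$$
s_t(z_t^j)-s_t(u)=\langle h_t^j,z_t^j-u\rangle-\eta\langle\bar g_t,z_t^j-u\rangle^2. \tag{4}
$$
Consider the potential $\Phi=\frac12\|z^j-u\|^2_{H^j}$, which is initially at most $\frac12$. The projection $\Pi^{H^j}$ does not increase the $H^j$-distance to $u$. Step 8 therefore gives
$$
\langle G^j,z^j-u\rangle\le\Phi_{\rm before}-\Phi_{\rm after}+\tfrac12\|G^j\|^2_{(H^j)^{-1}} .
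$$
By Lemma 3.4, absorbing $Q^j$ raises $\Phi$ by at most $Q^j(u)$. By (S2),
$$
Q^j(u)\le\eta\sum_{t\in\text{epoch}}\langle\bar g_t,u-z_t^j\rangle^2,
$$
which is cancelled by the last term of (4). A kink update raises the potential of learner 1 by at most $Q_t(u)$. Telescoping yields
$$
\sum_t\big(s_t(z_t^j)-s_t(u)\big)\le\frac12+\frac12\sum_{\text{blocks}}\|G^j\|^2_{(H^j)^{-1}}+j\sum_t\xi_tQ_t(u), \tag{5}
$$
where $G^j$ is the accumulator at the end of the block.

**(b)** In a given block, let $\sigma_{\rm last}$ be the last value of $\sigma_t$, and let $\Sigma\le\tau$ be the sum of the others. By (2),
$$
\tfrac12\|G^0\|^2_{(H^0)^{-1}}\le2(\Sigma+\sigma_{\rm last})^2\le4\tau\Sigma+4\sigma_{\rm last}^2 .
$$
The sum over all blocks is at most $4\tau\sqrt{TV}+4V=P+4V$. Inserting this in (5) proves (b).

**(c)** Expanding the square over one block gives
$$
\tfrac12\|G^1\|^2_{(H^1)^{-1}}=\sum_{t\in\text{block}}\Big(\tfrac12\|h_t^1\|^2_{(H^1)^{-1}}-\langle h_t^1,\bar o_t\rangle\Big).
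$$
By (2), (5) and Lemma 4.4(b),
$$
B_1\le\tfrac12+2V+\sum_t\xi_tQ_t(u)+\sum_t\Big(\psi_t-\langle h_t^1,\bar o_t\rangle-\tfrac\eta2(r_t^1)^2\Big).
$$
Since $\tilde g_t=g_t+\Delta_t$ and $\bar g_t=g_t+\frac12\Delta_t$,
$$
\psi_t-\langle h_t^1,\bar o_t\rangle=\langle g_t,o_t-\bar o_t\rangle+\langle\Delta_t,o_t\rangle-\tfrac12\langle\Delta_t,\bar o_t\rangle-2\eta r_t^1\langle\bar g_t,\bar o_t\rangle .
$$
The last term satisfies
$$
-2\eta r_t^1\langle\bar g_t,\bar o_t\rangle-\tfrac\eta2(r_t^1)^2\le2\eta\langle\bar g_t,\bar o_t\rangle^2\le2\eta\rho^2\sigma_t^2.
$$
The stated bound on $B_1$ thus holds with
$$
X=|Z|+\sum_t\big(|\langle\Delta_t,o_t\rangle|+|\langle\Delta_t,\bar o_t\rangle|\big),\qquad Z=\sum_t\langle g_t,o_t-\bar o_t\rangle .
$$

It remains to bound the expectations. Given the past, $o_t'$ is independent of $\Delta_t$ and has mean $\bar o_t$. By Jensen's inequality and Lemma 4.4(c), the sum in $X$ has expectation at most $\mathbb E\sum_t\kappa_t\le V$.

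Next, $g_t$ and $\tilde g_t$ equal $\bar g_t\mp\frac12\Delta_t$. Hence both $\langle g_t,o_t\rangle^2$ and $\psi_t^2$ are at most
$$
2\langle\bar g_t,o_t\rangle^2+\tfrac12\langle\Delta_t,o_t\rangle^2\le2\rho^2\sigma_t^2+\tfrac3{16}\kappa_t .
$$
The sum of the right side over $t$ has expectation at most $V$. This proves $\mathbb E\sum_t\psi_t^2\le V$.

Finally, $g_t=\nabla f_t(m_t)$ is determined before $o_t$ is drawn. So $Z$ is a sum of martingale differences, and $\mathbb EZ^2\le\mathbb E\sum_t\langle g_t,o_t\rangle^2\le V$. Therefore $\mathbb EX\le\sqrt V+V\le2V$. ∎

### B.4 Proof of Theorem 4.2

**Regret of the corrected run.** By Lemma 4.5(b) and (c),
$$
\min\{B_0,B_1\}\le5V+X+\sum_t\xi_t\min\{P,Q_t(u)\}.
$$
Condition on everything that precedes the coin $\xi_t$. Its success probability is at most $\kappa_t\le2\rho\|\Delta_t\|_{(H_t^1)^{-1}}$. Lemma 3.6 and (1) give
$$
\mathbb E\big[\xi_t\min\{P,Q_t(u)\}\big]\le\tfrac18\,\mathbb E\,b_t .
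$$
These terms cancel against the last term of Lemma 4.5(a). Hence
$$
\mathbb E\,\mathrm{Reg}(u)\le5V+2V+V+V=9V .
$$

**Failure of the sketches.** Within a block, $R$ affects the run only through the decision to end that block. Continue the block as if the counters never fired, until the coin, the safeguard or the horizon stops it. The vectors $\bar g_t$ of this continuation are independent of $R$, and the actual block is an initial segment of it. By (S1), some estimate in the block fails with probability at most $T^{-2}$.

The matrix $\Omega$ has no effect until its epoch ends, so it is independent of $A$. Thus (S2) fails with probability at most $T^{-2}$ per epoch.

With probability at least $1-2/T$, no sketch fails. In that case the safeguard never fires, by Lemma 4.4, and the actual run equals the corrected run. Since $|\mathrm{Reg}(u)|\le T$ in both runs, the actual expected regret is at most
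$$
9V+4\le10V=160\,d\log(1+T)/\gamma .
$$

**Running time.** Apart from oracle calls, the costs are:

- $O(d\log T)$ operations per round;
- $O(d^2\log T)$ operations and two generalized projections per block;
- $O(d^3\log T)$ operations and at most three generalized projections per epoch.

The safeguard enforces the counts of Lemma 4.4(d). Since $d\le V\le T$, we have $Vd^3\le d^2(dTV)^{2/3}$. The total is therefore
$$
O\big(dT\log T+d^2(dTV)^{2/3}\log T\big)
$$
operations and $O((dTV)^{2/3})$ generalized projections. Substituting $V=\tilde O(d/\gamma)$ completes the proof. ∎

## C Deferred Proofs from Section 5 (ONS-BAG-R)

Let $H_t$ and $C_t$ be the matrices at the start of round $t$, and put $\chi_t=\|a_t\|^2_{H_t^{-1}}$. An *epoch* now ends with each round in which $\xi_t=1$, and at time $T$.

As in analyses of error feedback (Stich et al., 2018), we use an uncompressed iterate. At the start of round $t$, set
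$$
m_t=z-H_t^{-1}G,\qquad n_t=\langle a_t,x_t-m_t\rangle .
$$

### C.1 Auxiliary lemmas

**Lemma C.1.**

- (a) $C_tC_t^\top=H_t^{-1}$ for all $t$.
- (b) Given the past, $\xi_t=1$ with probability $\beta\chi_t\le1/d$.
- (c) The sequence $(\xi_t)$ is independent of the pair consisting of $D$ and the indices used in step 2.
- (d) $\mathbb E\sum_t\chi_t\le\frac{2d}\mu\log\big(1+\frac{\mu T}{\lambda d}\big)$.

*Proof.* (a) Suppose $CC^\top=H^{-1}$, and let $e=C^\top a_t/\sqrt{\chi_t}$, a unit vector. Step 4 replaces $C$ by $C^+=C(I-\vartheta ee^\top)$. Therefore
$$
C^+(C^+)^\top=C\big(I+\tfrac\mu\beta ee^\top\big)^{-1}C^\top=\Big(H+\tfrac{\mu}{\beta\chi_t}a_ta_t^\top\Big)^{-1}=(H^+)^{-1}.
$$

(b) We have $\sum_j\langle c_j,a_t\rangle^2=\chi_t\le1/\lambda\le1/(\beta d)$. So the probability in step 3 is at most $1$, and its average over $J'$ is $\beta\chi_t$.

(c) The matrix $H_t$, and hence $\chi_t$, is a function of $\xi_1,\dots,\xi_{t-1}$ alone. The law of the coins is thus the same for every value of $D$ and of the step 2 indices.

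(d) Each update multiplies $\det H$ by $1+\mu/\beta\ge e^{\mu/(2\beta)}$. By (b), $\mathbb E\operatorname{tr}H_{T+1}\le\lambda d+\mu T$. The AM–GM and Jensen inequalities give
$$
\frac\mu2\,\mathbb E\sum_t\chi_t=\frac{\mu}{2\beta}\,\mathbb E\sum_t\xi_t\le\mathbb E\log\det\frac{H_{T+1}}\lambda\le d\log\Big(1+\frac{\mu T}{\lambda d}\Big).\qquad∎
$$

**Lemma C.2.** $\mathbb E\sum_tr_tn_t\le6L^2\,\mathbb E\sum_t\chi_t$.

*Proof.* Condition on all the coins. By Lemma C.1(c), this does not change the law of $D$ or of the step 2 indices. Fix an epoch, with matrix $H$ and starting point $z$. For $t$ in the epoch,
$$
n_t=-\sum_{s<t}r_s\big\langle a_t,\mathcal C_H(a_s)-H^{-1}a_s\big\rangle, \tag{6}
$$
where $s$ ranges over the epoch. Given $D$ and the history before the epoch, (6) is a sum of martingale differences.

*Step 1: comparison with a noiseless run.* This is an energy argument of the kind used by Hassibi et al. (1996). Let $\phi_t$ be $\ell_t'$ composed with the projection onto $\mathcal Y$. It is nondecreasing and $\beta$-Lipschitz.

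Start $\bar m$ at $z$, and define
$$
\bar r_t=\phi_t(\langle a_t,\bar m_t\rangle),\qquad \bar m_{t+1}=\bar m_t-\bar r_tH^{-1}a_t .
$$
This sequence is determined at the start of the epoch, so $\mathbb E[\bar r_tn_t]=0$.

Put $w_t=r_t-\bar r_t$ and $\delta_t=m_t-\bar m_t$. The properties of $\phi_t$ give $w_t(\langle a_t,\delta_t\rangle+n_t)\ge w_t^2/\beta$. Since $\chi_t\le1/\beta$,
$$
\|\delta_t-w_tH^{-1}a_t\|_H^2=\|\delta_t\|_H^2-2w_t\langle a_t,\delta_t\rangle+\chi_tw_t^2\le\|\delta_t\|_H^2+2w_tn_t-w_t^2/\beta .
$$
At the start of the epoch $\delta=0$, so telescoping gives $\sum w_t^2\le2\beta\sum w_tn_t$. By Cauchy–Schwarz, $\sum w_tn_t\le2\beta\sum n_t^2$. Therefore, over the epoch,
$$
\mathbb E\sum r_tn_t=\mathbb E\sum w_tn_t\le2\beta\,\mathbb E\sum n_t^2 .
$$

*Step 2: size of the noise.* Every update multiplies $C$ on the left by a matrix that depends only on the coins. Thus $C=FDW$, where $F$ is fixed by the coins and $FF^\top=H^{-1}$. It follows that $\sqrt d\,c_J=F\epsilon$ for a uniformly random sign vector $\epsilon$.

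We have $\mathbb E\langle\epsilon,v\rangle^4\le3\|v\|^4$ for every $v$. By Cauchy–Schwarz,
$$
\mathbb E\langle a_t,\mathcal C_H(a_s)\rangle^2=\mathbb E\big[\langle\epsilon,F^\top a_t\rangle^2\langle\epsilon,F^\top a_s\rangle^2\big]\le3\chi_s\chi_t .
$$
Together with (6) and $|r_s|\le L$, this gives $\mathbb En_t^2\le3L^2\chi_t\sum_{s<t}\chi_s$.

*Step 3: averaging over the coins.* Write $s\prec t$ if $s<t$ and both rounds lie in the same epoch. This event is determined before $\xi_t$ is drawn. By Steps 1 and 2 and Lemma C.1(b),
$$
\mathbb E\sum_tr_tn_t\le6L^2\,\mathbb E\sum_{s\prec t}\chi_s\,\beta\chi_t=6L^2\,\mathbb E\sum_{s\prec t}\chi_s\xi_t\le6L^2\,\mathbb E\sum_s\chi_s .
$$
The last step holds because an epoch contains at most one round with $\xi_t=1$. ∎

### C.2 Proof of Theorem 5.2

**Running time.** Steps 1–3 cost $O(d)$. Step 4 consists of matrix–vector products and rank-one updates. Indeed, $H^{-1}=CC^\top$, and the absorption moves $z$ by an explicit multiple of $H^{-1}a_t$. So step 4 costs $O(d^2)$, and by Lemma C.1(b) it runs with probability at most $1/d$.

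**Regret.** Since $\ell_t'$ vanishes in $\mathcal Y$, it is nonnegative at the right endpoint and nonpositive at the left one. Hence $r_t\hat y_t\le r_t\langle a_t,x_t\rangle$. Strong convexity then gives
$$
\ell_t(\hat y_t)-\ell_t(\langle a_t,u\rangle)\le r_t\langle a_t,m_t-u\rangle+r_tn_t-\frac\mu2\big(\langle a_t,u\rangle-\hat y_t\big)^2. \tag{7}
$$
Let $\Phi_t=\frac12\|m_t-u\|^2_{H_t}$. In round $t$ the uncompressed iterate moves to $m_t-r_tH_t^{-1}a_t$, and an absorption follows if $\xi_t=1$. Expanding the square and applying Lemma 3.4,
$$
r_t\langle a_t,m_t-u\rangle\le\Phi_t-\Phi_{t+1}+\frac{L^2}2\chi_t+\xi_t\frac{\mu}{2\beta\chi_t}\big(\langle a_t,u\rangle-\hat y_t\big)^2,
$$
where the last term is zero when $\xi_t=0$. By Lemma C.1(b), its expectation is cancelled by the last term of (7).

Summing over $t$ and using Lemma C.2,
$$
\mathbb E\,\mathrm{Reg}(u)\le\frac\lambda2\|u\|^2+\frac{13}2L^2\,\mathbb E\sum_t\chi_t .
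$$
Lemma C.1(d) completes the proof. ∎
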